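\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wavg}{w_{\mathtt{avg}}}
\newcommand{\wmv}{w^{\mathtt{mv}}_{t,N}}
\newcommand{\wgr}{w^{\mathtt{greedy}}_t}
\newcommand{\ptr}{p_{\mathtt{trans}}}
\newcommand{\pre}{p_{\mathtt{recurr}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Towards a Simpler Theory of Transformer Test-Time Computing:\\ Short Proofs for In-Context Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

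\begin{abstract}
Chen, Lu, Wu and Zou model sampled chain-of-thought reasoning as noisy gradient descent and bound the risk of an ensemble of reasoning paths. We give a short proof of their ensembling theorem that uses no existing risk bound. A single geometric sum controls the bias, the variance and the sampling fluctuation together. The argument also yields more: under linear noise, one path already attains the rate previously proved for a large ensemble. We add short proofs of their two recovery theorems for binary coefficients.
\end{abstract}

\section{Introduction}

A language model can spend extra computation at test time by reasoning for longer, or by sampling several answers and combining them. Chen, Lu, Wu and Zou \cite{chen} study both options in in-context linear regression. Their transformer takes one gradient step per token, and a sampler perturbs the result. Their ensembling theorem \cite[Section 4]{chen} bounds the risk of the average of $N$ paths of length $t$ under a polynomially decaying spectrum. This theorem is our main subject.

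Its known proof is long. For linear noise, it traps an auxiliary Gram matrix between two ridge matrices, invokes the risk bounds of Tsigler and Bartlett \cite{tsigler} at two different penalties, and locates a critical index for each. The fluctuation then needs a bound on the mean path and a matrix recursion. Constant noise is treated separately, using the gradient descent (GD) bounds of \cite{zou} and the covariance bounds of \cite{kl}.

\textbf{Our contributions.} We observe that all three error terms are bounded by multiples of the same resolvent, so that only one trace has to be estimated.
\begin{itemize}
\item We prove the ensembling theorem for both kinds of noise with one argument. A scalar inequality replaces the Gram matrix comparison, and a one-step bound on the squared norm replaces the matrix recursion. The only probabilistic result we import is the Hanson--Wright inequality.
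\item For linear noise, we remove the finite-ensemble error term and the lower bound on $t$.
\item We give short proofs of the two theorems on greedy decoding and majority vote \cite[Section 5]{chen}. With one in-context example, we establish the voting guarantee for every $N\ge1$, as it is stated there. The original argument needs $N$ to be large.
\end{itemize}
The printed ensembling theorem needs three clarifications, without which it is false. Remark~\ref{rem:reading} lists them.

\section{Related Works}

\textbf{Theory of test-time computing.}
Huang, Wang and Lee \cite{huang} showed that a one-layer transformer with chain of thought can learn multi-step GD, and \cite{chen} added sampling to that model. Takanami and Pehlevan \cite{tp} analyze deterministic reasoning in a high-dimensional limit. We know of no proof of the theorems of \cite{chen} other than the original one. For binary coefficients we keep the outline of that proof: entrywise concentration, a recursion for the probability gap, and two-step reachability. The Hoeffding bound for voting is also from \cite{chen}; see \cite{wu} for a similar bound.

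\textbf{Risk bounds for gradient descent.}
Comparing GD with ridge regression eigenvalue by eigenvalue under an isotropic prior is the method of Ali, Kolter and Tibshirani \cite{ali}, also used in \cite{zou}. Passing from the empirical resolvent to the effective dimension is standard \cite{cdv,dfh}. Splitting the design into leading and trailing columns follows \cite{bartlett,tsigler}. Kim et al.\ \cite{kim} obtain sharp bounds for GD without a prior, but do not treat injected noise. The regularizing effect of multiplicative noise is familiar from dropout \cite{wager}. Our addition is that the sampling fluctuation fits into the same eigenvalue comparison, and that for linear noise it is absorbed by the bounds on the other two terms.

\subsection{Preliminaries}

The prompt holds $n$ independent examples, written $y=Xw^*+\epsilon$ with $X\in\mathbb R^{n\times d}$. Let $H=\EE[xx^\top]$ and $\Sigma=X^\top X/n$. The excess risk is $\cE(w)=\frac12(w-w^*)^\top H(w-w^*)$. Unmarked norms are Euclidean or operator norms.

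We use the \emph{Hanson--Wright inequality} \cite[Theorem 1.1]{rv} in the following form. Let $z$ have independent, centered, unit-variance, $1$-subGaussian coordinates. For a fixed matrix $B$ and $L>0$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:hw}
|z^\top Bz-\Tr B|\le C\big(\sqrt L\,\|B\|_F+L\|B\|\big),
\end{equation}
where $C$ is an absolute constant.

\section{Sampled Reasoning Paths for In-Context Regression}

The transformer of \cite{chen} enters the theorems only through the following process. A path starts at $w_0=0$. At step $\ell$ the transformer outputs
\begin{equation}\label{eq:step}
u_\ell=w_\ell-\frac\eta nX^\top(Xw_\ell-y),
\end{equation}
and a sampler draws $w_{\ell+1}$ from $u_\ell$. Given the data, we run $N$ independent paths of length $t$.

\subsection{Case Study 1: Continuous Coefficients}

Let the $\xi_\ell\sim\cN(0,\sigma^2I_d)$ be independent. The two samplers are
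\[
\text{constant noise: }\ w_{\ell+1}=u_\ell+\xi_\ell,
\qquad
\text{linear noise: }\ w_{\ell+1}=(I-\xi_\ell\xi_\ell^\top)u_\ell .
\]
The ensemble $\wavg$ is the average of the $N$ endpoints.

\begin{assumption}\label{ass}
In some orthonormal basis, $H^{-1/2}x$ has independent, centered, $1$-subGaussian coordinates. The label noises are centered with variance $\sigma_\epsilon^2>0$, and $w^*\sim\cN(0,\omega^2I_d)$. The variables $X,\epsilon,w^*$ are independent. The eigenvalues of $H$ are $\lambda_i=i^{-(r+1)}$ with $r\ge0$, and $0<\eta\le\|H\|^{-1}=1$.
\end{assumption}

In this case study, expectations of risks and iterates are over $w^*$, $\epsilon$ and the sampler, with $X$ fixed. Constants may depend on $r$, on an upper bound for $\Tr H$, and on the constants in the hypotheses. For $r>0$ we have $\Tr H\le1+1/r$, so the dependence on $\Tr H$ matters only at $r=0$.

\subsection{Case Study 2: Sparse Binary Coefficients}

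Here $x\sim\cN(0,I_d)$, $\epsilon_i\sim\cN(0,\sigma_\epsilon^2)$, and $\eta=1$, as in the proofs of \cite{chen}. The truth lies in $\cW=\{w\in\{0,1\}^d:\|w\|_0=k\}$, where $1\le k<d$. The sampler draws $k$ indices without replacement, with weights $u_i^+=\max\{u_i,0\}$, and returns their indicator vector. Greedy decoding takes the $k$ largest weights and produces $\wgr$. The majority vote $\wmv$ is the most frequent endpoint of the $N$ sampled paths. Ties, and steps with fewer than $k$ positive weights, may be resolved in any way.

\section{Analysis for Continuous Coefficients}\label{sec:cont}

Define
\[
R(\mu)=\omega^2\mu^{\frac r{r+1}}+\frac{\sigma_\epsilon^2}{n}\,\mu^{-\frac1{r+1}},
\qquad \mu_0=n^{-(r+1)}.
\]
The following theorem is proved in Appendix~\ref{app:cont}.

\begin{theorem}[Risk of the ensemble]\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-Ce^{-cn}$ over $X$, the following hold for all $t,N\ge1$.
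\begin{enumerate}
\item Constant noise: if $\eta t\lesssim n^{r+1}$, then
\[
\EE[\cE(\wavg)]\lesssim R\Big(\frac1{\eta t}\Big)+\frac{\sigma^2d}{\eta N}.
\]
\item Linear noise: if $\sigma^2\gtrsim1/d$ and $(d+2)\sigma^2\le2-\theta$ for a constant $\theta>0$, then
\[
\EE[\cE(\wavg)]\lesssim R\big(\max\{\mu,\mu_0\}\big),\qquad \mu=\frac{\sigma^2+1/t}{\eta}.
\]
\end{enumerate}
\end{theorem}

To recover the original statement, recall that \cite{chen} takes $\omega$ and $\sigma_\epsilon$ to be positive constants and defines
\[
\vartheta_{n,t}=\sigma^2d\bigg(t\sqrt{\frac{\Tr H\vee\log\mathrm{poly}(n)}{n}}+\frac1\eta\bigg),
\qquad
\varsigma_n=\frac{\eta\sigma_\epsilon^2d\Tr H}{n\sigma^2}+\omega^2,
\]
where we have substituted $\|H\|=1$.

\begin{corollary}[The ensembling theorem of \cite{chen}]\label{cor}
Under Assumption~\ref{ass}, the following hold with probability at least $1-1/\mathrm{poly}(n)$.
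\begin{enumerate}
\item Constant noise: if $t\lesssim\eta(r+1)^{(r+2)/2}n^{(r+1)/2}$, then
\[
\EE[\cE(\wavg)]\lesssim\omega^2\Big(\frac1{t\eta}\Big)^{\frac r{r+1}}+\frac{\sigma_\epsilon^2}n(t\eta)^{\frac1{r+1}}+\frac{\vartheta_{n,t}}N.
\]
\item Linear noise: if $\sigma^2\asymp1/d$, $\sigma^2<1/(d+1)$ and $t>\sigma^{-2}\log2$, then
\[
\EE[\cE(\wavg)]\lesssim\omega^2\widetilde\lambda^{\frac r{r+1}}+\frac{\sigma_\epsilon^2}n\Big(\frac{\eta(1-\sigma^2)}{\sigma^2}\Big)^{\frac1{r+1}}+\frac{\varsigma_n}N,
\]
where $\widetilde\lambda=\eta^{-1}\big(2/t+\sigma^2(1+2/t)/(1-\sigma^2)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In part 1, $\eta t\lesssim n^{r+1}$ and $\sigma^2d/\eta\le\vartheta_{n,t}$. In part 2, take $\theta=1/2$. Since $\mu\le\widetilde\lambda$ and $1/\mu\le2\eta(1-\sigma^2)/\sigma^2$, the first two terms bound $R(\mu)$ up to a constant. If $\mu<\mu_0$, then $R(\mu)\ge\sigma_\epsilon^2$, so $R(\mu_0)=\omega^2n^{-r}+\sigma_\epsilon^2\le(1+\omega^2/\sigma_\epsilon^2)R(\mu)$. Only this last case uses that $\omega/\sigma_\epsilon$ is a constant.
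\end{proof}

The term $\varsigma_n/N$ was not needed. For example, let $\omega,\sigma_\epsilon\asymp1$, $n\asymp\eta d$ and $t\gtrsim d$. The bound of \cite{chen} gives the rate $(\eta d)^{-r/(r+1)}$ once $N\ge\eta^{r/(r+1)}d^{(2r+1)/(r+1)}$. Theorem~\ref{thm:main} gives it for $N=1$.

\begin{remark}[Reading the original statement]\label{rem:reading}
(i) Linear noise is defined in \cite{chen} with $I+\xi\xi^\top$, but is analyzed there with $I-\xi\xi^\top$. We use the latter. (ii) The condition $\sigma^2<1/(d+1)$ appears in their fluctuation lemma but not in their theorem. (iii) At $r=0$, the constants must depend on $\Tr H\le1+\log d$. Appendix~\ref{app:nec} shows that the theorem fails with the plus sign, with an arbitrary constant in $\sigma^2\asymp1/d$, and with dimension-free constants at $r=0$.
\end{remark}

\section{Analysis for Sparse Binary Coefficients}\label{sec:bin}

For one sampled path, let
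\[
\Delta_t=\PP(w_t=w^*\mid X,y)-\max_{v\in\cW\setminus\{w^*\}}\PP(w_t=v\mid X,y),
\]
with $w^*$ fixed. The two theorems below are those of \cite[Section 5]{chen}, and are proved in Appendix~\ref{app:bin}.

\begin{theorem}[Many in-context examples]\label{thm:many}
Let $n\ge(6k+3\sigma_\epsilon)^4$. Put $\beta=(2k+\sigma_\epsilon)n^{-1/4}$, $\tau=\sigma_\epsilon n^{-1/4}$, and
\[
\ptr=\Big(1-\frac\beta{1-\beta}\Big)\frac1{d^k},\qquad
\pre=\Big(1-\frac\tau{1-\tau}\Big)\Big(\frac{1-\tau}{1-\tau+d\tau}\Big)^k.
\]
With probability at least $1-2d(d+2)e^{-c\sqrt n}$ over the data, where $c>0$ is absolute, the following hold for all $t,N\ge1$. Greedy decoding gives $\wgr=w^*$, and
\[
\PP(\wmv=w^*\mid X,y)\ge1-|\cW|e^{-N\Delta_t^2/2},\qquad
\Delta_t\ge\frac{\ptr\big(1-(\pre-\ptr)^t\big)}{\ptr+1-\pre}.
\]
\end{theorem}

Multiplying by the probability of the data event gives the unconditional bounds of \cite{chen}. Their bound on $\Delta_t$ has the weaker exponent $t-1$.

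\begin{theorem}[One in-context example]\label{thm:one}
Let $n=k=1$ and $\sigma_\epsilon=0$. Then $\PP(\wgr=w^*)\le2^{1-d}+2/d$ for all $t\ge1$. Moreover, there is $\zeta\in(0,1)$, depending only on $d$, such that
\[
\PP(\wmv=w^*)\ge1-2^{1-d}\qquad\text{for all }t\ge\frac{2\log2}{|\log(1-\zeta)|}\text{ and all }N\ge1.
\]
\end{theorem}

The absolute value corrects a sign in the printed threshold and agrees with the appendix of \cite{chen}.

\section{Conclusions and Limitations}

The ensembling theorem follows from a geometric sum, a norm bound for one gradient step, and a comparison of two covariance matrices. The proof shows that the rate under linear noise comes from the shrinkage within each path and needs no averaging. We do not use or reprove the critical-index bounds for general $H$ that serve as intermediate results in the appendix of \cite{chen}. As in that paper, the prior is isotropic and the constant $\zeta$ is not explicit.

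\begin{thebibliography}{99}\small
\bibitem{ali} A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares. AISTATS, 2019. arXiv:1810.10082.
\bibitem{bartlett} P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS} 117, 2020.
\bibitem{cdv} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{chen} X. Chen, M. Lu, B. Wu and D. Zou. Towards theoretical understanding of transformer test-time computing: investigation on in-context linear regression. arXiv:2508.07571, 2025; ICML, 2026. Our comments refer to the arXiv text.
\bibitem{dfh} L. H. Dicker, D. P. Foster and D. Hsu. Kernel ridge vs.\ principal component regression: minimax bounds and adaptability of regularization operators. arXiv:1605.08839, 2016.
\bibitem{huang} J. Huang, Z. Wang and J. D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. ICLR, 2025.
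\bibitem{kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
\bibitem{kl} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{tp} K. Takanami and C. Pehlevan. An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217, 2026.
\bibitem{tsigler} A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. \emph{JMLR} 24, 2023.
\bibitem{wager} S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. NeurIPS, 2013.
\bibitem{wu} Y. Wu, Z. Sun, S. Li, S. Welleck and Y. Yang. Inference scaling laws: an empirical analysis of compute-optimal inference for problem-solving with language models. arXiv:2408.00724, 2024.
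\bibitem{zou} D. Zou, J. Wu, V. Braverman, Q. Gu and S. M. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. NeurIPS, 2022. arXiv:2203.03159.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:cont}}\label{app:cont}

Both samplers have the form
\[
w_{\ell+1}=(1-a)u_\ell+\chi_\ell,
\]
where $\chi_\ell$ has mean zero given $X,w^*,\epsilon$ and the past. For constant noise, $a=0$ and $\chi_\ell=\xi_\ell$. For linear noise, $a=\sigma^2<1$ and $\chi_\ell=(aI-\xi_\ell\xi_\ell^\top)u_\ell$. In both cases, set $\mu=(a+1/t)/\eta$.

\subsection{Key Lemmas}

\begin{lemma}[One bound for all three errors]\label{lem:filter}
Suppose that $\eta\|\Sigma\|\le3/2$ and $\EE[\chi_\ell\chi_\ell^\top]\preceq\kappa I$ for all $\ell$. Then
\[
\EE[\cE(\wavg)]\le\frac{25}2\Tr\big(HF(\Sigma)\big),\qquad
F(s)=\frac{\omega^2\mu^2+\sigma_\epsilon^2s/n}{(s+\mu)^2}+\frac{\kappa}{\eta N(s+\mu)}.
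\]
\end{lemma}

\begin{proof}
Let $M=(1-a)(I-\eta\Sigma)$ and $Q=\sum_{j=0}^{t-1}M^j$, so that $(1-a)\eta Q\Sigma=I-M^t-aQ$. Write $\bar\chi_\ell$ for the average of $\chi_\ell$ over the paths. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\wavg-w^*=-(M^t+aQ)w^*+\frac{(1-a)\eta}nQX^\top\epsilon+\sum_{j=0}^{t-1}M^j\bar\chi_{t-1-j}.
\end{equation}
The summands are centered and uncorrelated, and $\EE[\bar\chi_\ell\bar\chi_\ell^\top]\preceq(\kappa/N)I$.

For an eigenvalue $s$ of $\Sigma$, put $m=(1-a)(1-\eta s)$ and $g=\sum_{j=0}^{t-1}|m|^j$. Since $\eta s\le3/2$, we have $1-|m|\ge\max\{a,\eta s/3\}$. Also $(1-|m|)g\le1$ and $g\le t$. Therefore
\begin{equation}\label{eq:five}
\eta(s+\mu)\,g=\eta sg+ag+g/t\le3+1+1=5.
\end{equation}
Since $|m|^t\le g/t$, the corresponding eigenvalue of $M^t+aQ$ is at most $\eta\mu g$ in absolute value. Those of $Q$ and $\sum_{j<t}M^{2j}$ are at most $g$ in absolute value. So the second moment matrix of \eqref{eq:unroll} is dominated by the function of $\Sigma$ with eigenvalues
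\[
\big(\omega^2\mu^2+\sigma_\epsilon^2s/n\big)(\eta g)^2+\kappa g/N.
\]
By \eqref{eq:five}, this is at most $25F(s)$. Take the trace against $H/2$.
\end{proof}

\begin{lemma}[Size of the linear noise]\label{lem:noise}
For linear noise with $\eta\|\Sigma\|\le3/2$ and $(d+2)a\le2-\theta$, one may take
\[
\kappa=\frac{4\eta a}\theta\,Y,\qquad Y=\omega^2\Tr\Sigma+\sigma_\epsilon^2\min\{1,d/n\}.
\]
\end{lemma}

\begin{proof}
Projecting $y$ onto the column space of $X$ does not change \eqref{eq:step}. After this projection, $\EE\|y\|^2\le nY$. With $e=Xw_\ell-y$, expanding the square gives
\[
\|u_\ell\|^2-\|w_\ell\|^2\le\frac\eta n\Big(-2(e+y)^\top e+\frac32\|e\|^2\Big)
=\frac\eta n\Big(2\|y\|^2-\frac12\|e+2y\|^2\Big)\le\frac{2\eta}n\|y\|^2.
\]
For fixed $u$, the Gaussian fourth moments are $\EE[(\xi^\top u)^2\xi\xi^\top]=a^2(\|u\|^2I+2uu^\top)$. Hence
\begin{equation}\label{eq:cov}
\EE[\chi_\ell\chi_\ell^\top\mid u_\ell]=a^2\big(\|u_\ell\|^2I+u_\ell u_\ell^\top\big)\preceq2a^2\|u_\ell\|^2I,
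\end{equation}
and $\EE\|w_{\ell+1}\|^2=(1-2a+(d+2)a^2)\,\EE\|u_\ell\|^2$. It follows that
\[
\EE\|u_{\ell+1}\|^2\le(1-\theta a)\,\EE\|u_\ell\|^2+2\eta Y,\qquad \EE\|u_0\|^2\le2\eta Y.
\]
By induction $\EE\|u_\ell\|^2\le2\eta Y/(\theta a)$ for all $\ell$. Substitute this into \eqref{eq:cov}.
\end{proof}

The spectrum enters through the tail bound
\begin{equation}\label{eq:tail}
\sum_{i>h}\lambda_i\lesssim(h+1)^{-r}\qquad(h=0,1,2,\dots).
\end{equation}
For $r>0$ this follows by comparison with an integral. For $r=0$ the sum is at most $\Tr H$.

\begin{lemma}[The design]\label{lem:design}
With probability at least $1-Ce^{-cn}$:
\begin{enumerate}
\item[(a)] $\|\Sigma\|\le3/2$ and $\Tr\Sigma\lesssim1$;
\item[(b)] $H\preceq C(\Sigma+\mu_0I)$;
\item[(c)] every nonzero eigenvalue $s$ of $\Sigma$ satisfies $s+1/d\gtrsim\mu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first recall the usual net argument. Let $z$ collect the $nd$ independent coordinates in Assumption~\ref{ass}. Let $A$ be a matrix with $q$ columns, linear in $z$, such that $Av$ has the same covariance $D$ for every unit vector $v$. Then $\|Av\|^2=z^\top Bz$, where $\Tr B=\Tr D$, $\|B\|=\|D\|$ and $\|B\|_F^2\le\|D\|\Tr D$. For $L\ge q$, apply \eqref{eq:hw} with parameter $4L$ on a $1/4$-net of the sphere with at most $9^q$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. By the AM--GM inequality, with probability at least $1-2e^{-L}$,
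\begin{equation}\label{eq:net}
\|A^\top A-(\Tr D)I\|\le\tfrac1{10}\Tr D+KL\|D\|,
\end{equation}
where $K\ge1$ is an absolute integer.

Work in the eigenbasis of $H$, and put $Z=XH^{-1/2}$ and $h=\min\{d,\lfloor n/(10K)\rfloor\}$. Subscripts select columns or coordinates. We may assume that $n$ exceeds a large constant, since otherwise the claim is vacuous for large $C$. Apply \eqref{eq:net} to $Z_{\le h}$ with $D=I_n$ and $L=n/(10K)$. If $h<d$, apply it also to $X_{>h}^\top$ with $D=\mathrm{diag}(\lambda_i)_{i>h}$ and $L=n$. This gives
\[
\tfrac45I\preceq\tfrac1nZ_{\le h}^\top Z_{\le h}\preceq\tfrac65I,
\qquad
\|X_{>h}\|^2\lesssim\sum_{i>h}\lambda_i+n\lambda_{h+1}\lesssim n\mu_0 .
\]
Thus $\|\Sigma\|\le\frac65+C\mu_0\le\frac32$. Since $X_{>h}$ has rank at most $n$, also $\Tr\Sigma\le\frac65\Tr H+\|X_{>h}\|^2\lesssim1$. This proves (a). For (b), every $v$ satisfies
\[
v^\top Hv\le\frac5{4n}\|Xv-X_{>h}v_{>h}\|^2+C\mu_0\|v\|^2\lesssim v^\top\Sigma v+\mu_0\|v\|^2.
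\]
For (c), let $p=3Kn$. If $d<p$, then $1/d\gtrsim1/n\ge\mu_0$. Otherwise, \eqref{eq:net} for $Z_{\le p}^\top$ with $D=I_p$ and $L=n$ gives $Z_{\le p}Z_{\le p}^\top\succeq nI$. Hence $XX^\top/n\succeq\lambda_pI$, and $\lambda_p\gtrsim\mu_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event of Lemma~\ref{lem:design}, and let $\nu=\max\{\mu,\mu_0\}$. By (b), $H+\nu I\preceq C(\Sigma+\nu I)$. Inverting this inequality gives
\begin{equation}\label{eq:trace}
\Tr\big(H(\Sigma+\nu I)^{-1}\big)\lesssim\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\nu}\lesssim\min\big\{d,\ \nu^{-\frac1{r+1}}\big\}.
\end{equation}
For the last step, bound the first $\lfloor\nu^{-1/(r+1)}\rfloor$ terms by $1$ and the rest by $\lambda_i/\nu$, and use \eqref{eq:tail}. By Lemma~\ref{lem:filter}, it remains to bound $F(s)$ by a multiple of $1/(s+\nu)$ at each eigenvalue $s$ of $\Sigma$.

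\emph{Constant noise.} Here $\kappa=\sigma^2$, and the hypothesis on $t$ gives $\nu\asymp\mu=1/(\eta t)$. Therefore
\[
F(s)\lesssim\frac{\omega^2\nu+\sigma_\epsilon^2/n+\sigma^2/(\eta N)}{s+\nu},
\]
and \eqref{eq:trace} proves part 1.

\emph{Linear noise.} Since $a\le\mu$ and $ad\le2$, Lemma~\ref{lem:noise} gives $\kappa/\eta\lesssim\omega^2\mu+\sigma_\epsilon^2\min\{\mu,1/n\}$. We claim that, for every $N\ge1$,
\begin{equation}\label{eq:F}
F(s)\lesssim\frac{\omega^2\nu+\sigma_\epsilon^2/n}{s+\nu}.
\end{equation}
This is immediate if $\nu=\mu$. Otherwise $\mu<\nu=\mu_0\le1/n$. Since $\mu\ge a\gtrsim1/d$, part (c) gives $s/(s+\mu)^2\lesssim1/(s+\nu)$. The other terms of $F(s)$ are at most a constant times
\[
(\omega^2+\sigma_\epsilon^2)\frac\mu{s+\mu}\le(\omega^2+\sigma_\epsilon^2)\frac\nu{s+\nu}\le\frac{\omega^2\nu+\sigma_\epsilon^2/n}{s+\nu}.
\]
This proves \eqref{eq:F}. By \eqref{eq:trace}, the risk is $\lesssim(\omega^2\nu+\sigma_\epsilon^2/n)\,\nu^{-1/(r+1)}=R(\nu)$.
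\end{proof}

\subsection{Proof of the Claims in Remark~\ref{rem:reading}}\label{app:nec}

This subsection is not needed for the theorem. Let $d>n$ and $X\ne0$, and let $P$ be the orthogonal projector onto $\ker X$.

\emph{Sign and size of the noise.} Consider the update $w_{\ell+1}=(I\pm\xi_\ell\xi_\ell^\top)u_\ell$ with $a=\sigma^2$. Since $Pu_\ell=Pw_\ell$, the identity in \eqref{eq:cov} gives $\EE\|Pw_1\|^2>0$ and
\[
\EE\|Pw_{\ell+1}\|^2\ge\big(1\pm2a+(d-n+2)a^2\big)\,\EE\|Pw_\ell\|^2.
\]
The factor exceeds $1$ for the plus sign, and also for the minus sign when $(d-n+2)a>2$. Given the data, $Pw_t$ is centered, so $\EE\|P\wavg\|^2=\EE\|Pw_t\|^2/N$. In both cases the risk tends to infinity with $t$, while the claimed bound stays bounded.

\emph{The endpoint $r=0$.} Given $X$, the vector $Pw^*$ is centered and independent of $\wavg-(I-P)w^*$. Since $I-P$ has rank at most $n$,
\[
2\,\EE[\cE(\wavg)]\ge\omega^2\Tr(HP)\ge\omega^2\sum_{i>n}\lambda_i\ge\omega^2\log\frac{d+1}{n+1}.
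\]
This is unbounded as $d/n\to\infty$. The right sides in Corollary~\ref{cor} stay bounded if $N$ is large enough and we take $t=\eta=1$ in part 1, or $\eta=\sigma^2$ in part 2.

\section{Proofs for Section~\ref{sec:bin}}\label{app:bin}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}
Each entry of $\Sigma-I$ and of $X^\top\epsilon/(n\sigma_\epsilon)$ is a centered Gaussian quadratic form with $\|B\|_F\le n^{-1/2}$ and $\|B\|\le1/n$. (Omit the latter entries if $\sigma_\epsilon=0$.) Apply \eqref{eq:hw} with $L=c\sqrt n$. With probability at least $1-2(d^2+d)e^{-c\sqrt n}$, all these entries are at most $n^{-1/4}$ in absolute value. Fix such data. For $w\in\cW\cup\{0\}$ we have $\|w-w^*\|_1\le2k$ and
\[
u-w^*=(I-\Sigma)(w-w^*)+X^\top\epsilon/n.
\]
So $\|u-w^*\|_\infty\le b$, where $b=\beta\le1/3$ in general and $b=\tau$ if $w=w^*$. Call an index \emph{correct} if it lies in the support of $w^*$. Correct indices have weight at least $1-b$, and the others have weight at most $b$. In particular, greedy decoding returns $w^*$ at every step.

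Let $\rho=b/(1-b)\le1/2$, and let $\pi$ be the law of the next sampled state. While a correct index remains, a draw is correct with probability at least $1/(1+d\rho)$. Thus $\pi(w^*)\ge(1+d\rho)^{-k}$. An ordered draw $(i_1,\dots,i_k)$ has probability
\[
\prod_{j=1}^k\frac{u^+_{i_j}}{\sum_iu_i^+-u^+_{i_1}-\dots-u^+_{i_{j-1}}}.
\]
Given $v\ne w^*$, match its incorrect indices with the correct indices it misses. This maps the orderings of $v$ bijectively to those of $w^*$. No numerator decreases, no denominator increases, and some old numerator is at most $\rho$ times the new one. Hence $\pi(v)\le\rho\,\pi(w^*)$, and
\[
\pi(w^*)-\pi(v)\ge f(b):=(1-\rho)(1+d\rho)^{-k}.
\]
The function $f$ is decreasing, and $1+d\rho\le d$ because $d\ge2$. So $\pre=f(\tau)\ge f(\beta)\ge\ptr$. Averaging over $w_{t-1}$, with $\Delta_0=0$, gives
\[
\Delta_t\ge\ptr+(\pre-\ptr)\,\PP(w_{t-1}=w^*\mid X,y)\ge\ptr+(\pre-\ptr)\Delta_{t-1}.
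\]
Summing the geometric series proves the bound on $\Delta_t$.

Finally, the lead of $w^*$ over $v$ in the vote is a sum of $N$ independent variables in $[-1,1]$, each with mean at least $\Delta_t>0$. By Hoeffding's inequality it is nonpositive with probability at most $e^{-N\Delta_t^2/2}$. Take a union bound over $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Let $w^*=e_1$, and let $x$ be the single covariate. Almost surely its coordinates are distinct and nonzero. The gradient step is
\[
u=w+\gamma x,\qquad\gamma=x_1-x^\top w.
\]
The state $e_1$ is absorbing. Every other state, including $0$, has $\gamma\ne0$ and $u_1=\gamma x_1$.

\emph{Greedy decoding.} With probability $1-2^{1-d}$, the vector $x$ has coordinates of both signs, so $u$ always has a positive coordinate. On this event, a first visit to $e_1$ requires $\gamma x_1=u_1\ge u_j\ge\gamma x_j$ for all $j$. Then $x_1$ is the largest or the smallest coordinate, which has probability $2/d$.

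\emph{Majority vote.} The step is unchanged by $x\mapsto-x$, so assume $x_1>0$. Let $G$ be the event that some coordinate is negative or that $x_1$ is the largest. Then $\PP(G^c)=2^{1-d}(1-1/d)$.

Fix $x\in G$. From a state with $\gamma>0$, the path can move to $e_1$. If $\gamma<0$, then $x_1$ is not the largest coordinate, so some $x_j$ is negative. The path can then move to $e_j$, where $\gamma=x_1-x_j>0$. So from each of the finitely many states it reaches $e_1$ within two steps with probability at least some $\alpha(x)>0$. Hence $\PP(w_t\ne e_1\mid x)\le(1-\alpha(x))^{\lfloor t/2\rfloor}$.

A wrong vote requires at least half of the paths to be wrong. By Markov's inequality, for every $N\ge1$,
\[
\PP(\wmv\ne e_1)\le2^{1-d}\Big(1-\frac1d\Big)+2\,\EE_x\Big[\mathbf 1_G\,(1-\alpha(x))^{\lfloor t/2\rfloor}\Big].
\]
By dominated convergence, the last term is at most $2^{1-d}/d$ for all $t\ge t_0$, where $t_0\ge1$ depends only on $d$. Take $\zeta=1-4^{-1/t_0}$.
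\end{proof}

\end{document}
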